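# ROUNDS VERSUS QUERIES: THE PRICE OF NOT KNOWING THE AUC IN GROUP TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a predicted ranking of $d$ items with $s$ positives, one fully adaptive group-testing algorithm matches the minimax budget of every exact-AUC class up to constants (Anonymous, 2027). We determine how much of this guarantee survives when the queries must be asked in $r$ rounds. Tests are noiseless, $s\ge2$ is known, $d\ge2s$, and budgets must hold for every random seed. For every $r\ge2$ and success probability $2/3$, the best factor achievable without knowing the AUC is
$$\Theta\big(s^{1/r}+s\log(1+\lambda_r(d)/s)\big).$$
Here $\lambda_2(d)\asymp\log\log d/\log\log\log d$, $\lambda_3(d)=\log^*d$, and the later $\lambda_r$ continue the inverse Ackermann hierarchy. The constants do not depend on $d,s,r$. A constant factor therefore takes $\Theta(\log s+\alpha(d))$ rounds, whereas two deterministic rounds suffice when the AUC is known. For deterministic algorithms the factor is $\Theta(s^{1/r}+\lambda_{r-1}(d))$, provided $r\ge3$ and $\lambda_{r-1}(d)\le s/\log s$. With known AUC we also find the one-round minimax order: for every class under bounded error, and for classes with at most $s^3$ misordered pairs under zero error.

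## 1 INTRODUCTION

In group testing with a predicted ranking, knowing the AUC can replace an unbounded amount of adaptivity. Consider a laboratory that ranks compounds with a learned model and then runs pooled assays, one plate at a time. A good ranking should reduce the number of assays. But each plate must be filled before its results are read, and the quality of the ranking is not known in advance. How many plates does it take to obtain the savings that the ranking allows?

The model is that of Anonymous (2027), which we call the source paper. An unknown set $S$ of $s$ items is positive, and a query reports whether a chosen pool meets $S$. Put $\Delta=s(d-s)\min\{\mathrm{AUC},1-\mathrm{AUC}\}$. The source paper shows that, for $\Delta\ge2$, the minimax budget of an algorithm told the AUC has order
$$F_s(\Delta)=\min\{\Delta,s\}+s\log(1+\Delta/s^2).\tag{1}$$
It also gives a sequential algorithm that uses $O(1+F_s(\Delta))$ queries without being told the AUC. Its Appendix H.2 leaves the dependence on rounds open.

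**A tight tradeoff at every number of rounds.** Let $\kappa_r(d,s)$ be the smallest $\kappa$ for which an $r$-round algorithm that is not told the AUC always stays within $\kappa(1+F_s(\Delta))$ queries and succeeds with probability $2/3$. Our main result is that, for all $r\ge2$,
$$\kappa_r(d,s)=\Theta\left(s^{1/r}+s\log\left(1+\frac{\lambda_r(d)}{s}\right)\right).\tag{2}$$
The first term is the cost of finding a negative hidden among the top ranks. The second is the cost of learning how far down the last positive lies. Consequently, the guarantee of the source paper can be obtained in $O(\log s+\alpha(d))$ rounds, where $\alpha$ is the inverse Ackermann function, and this order cannot be improved. No fixed number of rounds suffices even for two positives.

**Zero error shifts the hierarchy by one level.** For $r\ge3$, the optimal deterministic factor is $\Theta(s^{1/r}+\lambda_{r-1}(d))$ whenever $\lambda_{r-1}(d)\le s/\log s$. The upper bound holds without this restriction.

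**Known AUC needs two rounds.** When the AUC is given, two deterministic rounds attain (1). One round gives different curves. For example, at $\Delta=s^2\le d$, two rounds need $\Theta(s)$ queries. One round needs $\Theta(s\sqrt{\log s})$ with bounded error and $\Theta(s^{4/3})$ with zero error.

**Related work.** The closest work is the source paper, from which we take the boundary window test and the use of equal-sum pairs. We know of no earlier round bounds for its classes. Without a ranking, two rounds give the optimal query order (De Bonis et al., 2005). One round is governed by cover-free families at zero error (Kautz and Singleton, 1964; Füredi, 1996) and by the threshold of Bay et al. (2022) at bounded error. Our known-AUC results are reductions to these. Damaschke and Sheikh Muhammad (2010) study rounds when the number of positives is unknown, and Brânzei et al. (2020) study ordered search in rounds. In sequential unbounded search (Bentley and Yao, 1976), the Ackermann hierarchy enters lower-order terms (Reingold and Shen, 1991). Here it determines the leading factor.

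Two ingredients of the lower bound come from other areas. Lemma 3 adapts the special convex combinations used with Schreier families in Banach space theory (Argyros et al., 1998, Lemma 1.9). Lemma 5 is a version of the converse for write-once memories (Wolf et al., 1984). We use it to show that locating the *last* positive in one round is hard even with randomization. Bshouty and Haddad-Zaknoon (2023) prove a bound of the same order for finding *any* positive deterministically.

## 2 PROBLEM SETUP AND ROUND BUDGETS

Throughout, $s\ge2$, $d\ge2s$, and $h=d-s$. Items are identified with their ranks, and logarithms have base two. Unless stated otherwise, implicit constants are absolute.

**Quality classes.** For positive ranks $\rho_1<\dots<\rho_s$, let $D(S)=\sum_i(\rho_i-i)=sh(1-\mathrm{AUC})$. Reversing the ranking replaces $D$ by $sh-D$, and $\Delta=\min\{D,sh-D\}$. The class $\mathcal C_D$ consists of the supports with displacement $D$. Theorem 1 of the source paper states that its fully adaptive minimax budget, at success probability $2/3$, is $\Theta(F_s(\Delta))$ for $\Delta\ge2$ and zero otherwise. We therefore use the benchmark
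$$b(S)=1+F_s(\Delta(S)).$$

**Rounds.** An $r$-round algorithm submits at most $r$ batches of pools. The size and contents of a batch may depend on the answers to earlier batches. An algorithm that is not told $D$ is *$\kappa$-competitive* if, on every $S$, it uses at most $\kappa b(S)$ queries for every seed and outputs $S$ with probability at least $2/3$. This is the budget convention of the source paper. The optimal factor is $\kappa_r(d,s)$, and $\kappa_r^{\det}(d,s)$ is its deterministic, zero-error counterpart.

**The hierarchy.** Write $f^{(n)}$ for the $n$th iterate of $f$. On the positive integers, define $A_1(n)=2n$ and $A_{j+1}(n)=A_j^{(n)}(1)$. Then $A_2(n)=2^n$, $A_j(1)=2$, and
$$A_{j+1}(n+1)=A_j(A_{j+1}(n)).\tag{3}$$
The value $A_j(n)$ is at least $2n$, increasing in $n$, and nondecreasing in $j$. Set
$$\lambda_2(d)=\min\{n:n^n\ge\log d\},\qquad \lambda_r(d)=\min\{n:A_r(n)\ge d\}\quad(r\ge3),$$
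and $\alpha(d)=\min\{j:A_j(3)\ge d\}$. Finally, let $G_s(x)=s\log(1+x/s)$. This function is increasing and subadditive. It satisfies $G_s(x)\le2x$ for all $x\ge0$, and $G_s(x)\ge x$ for $x\le s$.

**Pooling tools.** The *column* of an item is the indicator vector of the pools in a batch that contain it. An item *survives* if it lies in no negative pool. Every positive survives. Appendix A derives the following standard facts.

**Lemma 1 (One batch on $n$ items).** *Let $k\ge1$.*

*(a) If $k\le n$, some batch of $O(k\log(2n/k))$ pools leaves fewer than $2k$ survivors whenever there are at most $k$ positives.*

*(b) There is a random batch of $O(k\log(2n))$ pools such that, for each set of at most $k$ positives, only the positives survive with probability at least $5/6$.*

*(c) If $n\ge2k^2$, a batch that distinguishes all $k$-subsets has at least $c_0k^2\log n/\log(2k)$ pools, where $c_0>0$ is absolute.*

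## 3 THE ROUND–QUERY TRADEOFF

**Theorem 1 (Price of unknown AUC).** *For all integers $s\ge2$, $d\ge2s$, and $r\ge2$,*
$$\kappa_r(d,s)=\Theta\big(s^{1/r}+G_s(\lambda_r(d))\big).$$

**Theorem 2 (Zero error).** *For all integers $s\ge2$, $d\ge2s$, and $r\ge3$,*
$$\kappa_r^{\det}(d,s)=O\big(s^{1/r}+\lambda_{r-1}(d)\big),\qquad \kappa_r^{\det}(d,s)=\Omega\big(s^{1/r}+\min\{\lambda_{r-1}(d),\,s/\log s\}\big).$$

Table 1: Orders of the optimal factor when $\lambda_2(d)\le s/\log s$.

| Rounds | Bounded error | Zero error |
|---|---|---|
| 2 | $s^{1/2}+\lambda_2(d)$ | not covered |
| 3 | $s^{1/3}+\log^*d$ | $s^{1/3}+\lambda_2(d)$ |
| 4 | $s^{1/4}+\lambda_4(d)$ | $s^{1/4}+\log^*d$ |

This section proves the lower bounds, and Section 4 gives the algorithms. Fix a $\kappa$-competitive $r$-round algorithm. Its first batch is also asked on $S=[s]$, where $b(S)=1$. That batch therefore has at most $\kappa$ pools. Moreover $\kappa\ge1$, since otherwise the algorithm would never ask a query.

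### 3.1 The boundary obstruction

The first bound combines the imbalance of OR queries on dense families (Gonen et al., 2022; Anonymous, 2027) with a limit on how fast batches can grow.

**Lemma 2 (One hidden negative).** *We have $s<(3\kappa)^r$.*

*Proof.* For $0\le j\le s$, let $S_j=[s+1]\setminus\{s+1-j\}$. Then $D(S_j)=j$ and $b(S_j)\le1+2j$. Fix the seed, and answer a pool positively exactly when it meets $[s+1]$. Each such answer is inconsistent with at most one $S_j$.

Let $t_i$ count the queries in the first $i$ rounds of this run, with $t_0=0$. If $t_i\le s$, one of $S_0,\dots,S_{t_i}$ is consistent with these rounds. The next batch is asked on that support, so $t_{i+1}\le\kappa(1+2t_i)$. Hence $1+2t_{i+1}\le3\kappa(1+2t_i)$.

If $(3\kappa)^r\le s$, induction gives $t_r\le(s-1)/2$. All supports consistent with the run receive the same output. The algorithm is then correct on at most $t_r+1\le(s+1)/2$ of the $s+1$ supports. Averaging over seeds contradicts the success requirement. □

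### 3.2 Hard distributions for the last positive

Put $K=\lceil3\kappa s\rceil$, so that $6\le K\le4\kappa s$. If $S\subseteq[u]$, then $D(S)\le su$ and $b(S)\le3s\log u$. Therefore
$$\text{on a support contained in }[u],\text{ the algorithm asks at most }K\log u\text{ queries.}\tag{4}$$
A batch asked on such a support has at most $u^K$ possible answer vectors.

This motivates the following families of sets of positive integers.

- A set $E$ is in $\mathcal E_0$ if $|E\cap[n]|\le\sqrt n$ for every $n\ge K^4$.
- A set $E$ is in $\mathcal E_{j+1}$ if, for every $u$ with $|E\cap[u]|\ge s$, it is a union of at most $u^K$ members of $\mathcal E_j$.

Every singleton belongs to every $\mathcal E_j$. Define
$$f_0(u)=u^{8K},\qquad f_{j+1}(u)=f_j^{(u^{4K})}(u).$$

**Lemma 3 (Repeated averaging).** *For all integers $j\ge0$ and $u\ge K$, there is a probability distribution $\mu_{j,u}$ on the integers in $(u,f_j(u)]$ such that $\mu_{j,u}(E)\le u^{-3K}$ for every $E\in\mathcal E_j$.*

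*Proof.* For $j=0$, the uniform distribution gives mass at most $u^{4K}/(u^{8K}-u)\le u^{-3K}$.

For the induction step, put $n=u^{4K}$ and $w_i=f_j^{(i)}(u)$, and set
$$\mu_{j+1,u}=\frac1n\sum_{i=0}^{n-1}\mu_{j,w_i}.$$
Let $E\in\mathcal E_{j+1}$. Among the intervals $(w_i,w_{i+1}]$ with $|E\cap[w_i]|<s$, at most $s$ meet $E$. If instead $|E\cap[w_i]|\ge s$, then $\mu_{j,w_i}(E)\le w_i^Kw_i^{-3K}\le w_i^{-2}$. These latter terms sum to less than one. Hence $\mu_{j+1,u}(E)\le(s+1)/n\le u^{-3K}$. □

For $p\ge2$, define the *level-$p$ blocks* $(u_\ell,u_{\ell+1}]$ by $u_0=K$ and $u_{\ell+1}=f_{p-2}(u_\ell)$. Block $\ell$ carries the distribution $\nu_\ell=\mu_{p-2,u_\ell}$. Let $N_p$ be the number of these blocks contained in $[d]$.

**Lemma 4 (Number of blocks).** *If $p\in\{r-1,r\}$ and $p\ge2$, then $\lambda_p(d)\le17\kappa+5N_p$.*

The proof compares $f_j$ with $A_{j+1}$ and is in Appendix B.

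### 3.3 Completing the randomized bound

We will show that the first batch must often identify the block of the last positive. Earlier positives interfere with this task, as the next lemma quantifies.

**Lemma 5 (Information in successive ORs).** *Let $V_1,\dots,V_k$ be independent random vectors in $\{0,1\}^t$, and let $Y_i=V_1\vee\dots\vee V_i$. Then $\sum_{i=1}^k I(V_i;Y_i)\le5t$.*

*Proof.* Set $Y_0=0$, $p_{ia}=\Pr(V_{ia}=1)$, and $q_{ia}=\Pr(Y_{ia}=0)=q_{i-1,a}(1-p_{ia})$. Independence gives
$$H(Y_{i-1})=H(Y_{i-1}\mid V_i)\le H(Y_i\mid V_i)+\sum_{a=1}^tH(Y_{i-1,a}\mid Y_{ia},V_{ia}).$$
When $V_{ia}=0$, the bit $Y_{i-1,a}$ equals $Y_{ia}$. The binary entropy of $q$ is at most $2\sqrt q$, so the $a$th summand is at most
$$2p_{ia}\sqrt{q_{i-1,a}}\le4\big(\sqrt{q_{i-1,a}}-\sqrt{q_{ia}}\big).$$
Here we used $1-\sqrt{1-p}\ge p/2$. It follows that
$$I(V_i;Y_i)\le H(Y_i)-H(Y_{i-1})+4\sum_a\big(\sqrt{q_{i-1,a}}-\sqrt{q_{ia}}\big).$$
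Summing over $i$ gives at most $H(Y_k)+4t\le5t$. □

*Proof of the lower bound in Theorem 1.* Use the level-$r$ blocks and write $N=N_r$. It suffices to prove $G_s(N)=O(\kappa)$. Indeed, Lemma 4 and subadditivity then give $G_s(\lambda_r(d))=O(\kappa)$, and Lemma 2 gives $s^{1/r}=O(\kappa)$. We may assume $N\ge16$.

**The input distribution.** Put $k=\min\{s,\lfloor N/16\rfloor\}$ and $m=\lfloor N/k\rfloor\ge16$. Independently for $i=1,\dots,k$, draw $Z_i$ uniformly from $\{(i-1)m,\dots,im-1\}$ and then draw $v_i$ from $\nu_{Z_i}$. Since $s<v_1<\dots<v_k\le d$, the set
$$T_i=[s-i]\cup\{v_1,\dots,v_i\}$$
is a support with maximum $v_i$. Fix a seed for which the probability of recovering $T_i$, averaged over $i$, is at least $2/3$. Its first batch has $t\le\kappa$ pools. Let $y(S)$ be the answer to this batch.

**What the later rounds can resolve.** Consider a nonempty family of correctly recovered supports that share a transcript with $j$ rounds remaining. Let $E$ be the set of their maxima. We claim that $E\in\mathcal E_j$ and that, if $j\ge1$, it is a union of at most $(\min E)^K$ members of $\mathcal E_{j-1}$.

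For $j=0$, the output is fixed, so $E$ is a singleton. For $j\ge1$, (4) shows that the next batch has at most $(\min E)^K$ possible answers. Partition the family by these answers and apply induction. This gives the stated union, which in turn gives $E\in\mathcal E_j$.

Now let $E_y$ be the set of maxima of all correctly recovered supports with first answer $y$. Let $B_\ell$ be the union of the nonempty sets $E_y$ with $\min E_y\le u_\ell$. By the claim, $B_\ell$ is a union of at most $2^tu_\ell^K\le u_\ell^{2K}$ members of $\mathcal E_{r-2}$. Lemma 3 gives
$$\nu_\ell(B_\ell)\le u_\ell^{-K}<1/6.\tag{5}$$

**What the first round must reveal.** Let $\widehat Z(y)$ be the index of the block containing $\min E_y$, or zero if there is no such block. If $T_i$ is recovered, then $v_i\in E_{y(T_i)}$. In that case either $\widehat Z(y(T_i))=Z_i$ or $v_i\in B_{Z_i}$. By (5),
$$\frac1k\sum_i\Pr\big(\widehat Z(y(T_i))=Z_i\big)\ge\frac12.$$

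Let $V_i$ be the column of $v_i$ in the first batch. For each fixed $i$, the answer $y(T_i)$ is a function of $Y_i=V_1\vee\dots\vee V_i$, and $Z_i\to V_i\to Y_i$ is a Markov chain. Fano's inequality, data processing, and Lemma 5 give
$$\frac k4\log m\le k\left(\frac12\log m-1\right)\le\sum_iI(Z_i;y(T_i))\le\sum_iI(V_i;Y_i)\le5\kappa.$$
If $k<s$, then $k\log m\ge N/8\ge G_s(N)/16$. If $k=s$, then $1+N/s\le m^2$, so $k\log m\ge G_s(N)/2$. In both cases $G_s(N)=O(\kappa)$. □

### 3.4 The cost of zero error

A deterministic algorithm with a small factor cannot afford a last batch that separates all subsets of a large set. It must therefore discard most items one round earlier.

*Proof of the lower bound in Theorem 2.* Let the algorithm be deterministic, and put $c_1=\min\{1/2,c_0/64\}$. By Lemma 2, it suffices to prove $\lambda_{r-1}(d)=O(\kappa)$ under the assumption $\kappa<c_1s/\log s$. The first batch has $t\le\kappa\le s/2$ pools. By Lemma 4, it is enough to show $N_{r-1}\le t+1$. Suppose otherwise, and use the level-$(r-1)$ blocks $0,\dots,t+1$.

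**Masking two blocks.** In each block $i$, choose a set $W_i$ of items with a common first-batch column $a_i$ and with $\nu_i(W_i)\ge2^{-t}$. Singletons have mass at most $u_i^{-3K}$, so $|W_i|>s$.

The $t+2$ vectors $y_i=a_0\vee\dots\vee a_i$ form a chain in $\{0,1\}^t$. Hence $y_\ell=y_{\ell-1}$ for some $\ell\ge1$. Choose $P\subseteq\{\min W_i:i<\ell\}$ with $|P|\le t$ whose columns have OR equal to $y_\ell$. Put
$$k=s-|P|\ge s/2,\qquad W=(W_{\ell-1}\cup W_\ell)\setminus\{\min W_{\ell-1}\}.$$
Every item of $W$ exceeds every item of $P$. All supports $P\cup T$, with $T$ a $k$-subset of $W$, have the same first answer.

**Induction on the remaining rounds.** Suppose $E\subseteq W$ and all supports $P\cup T$ with $T\subseteq E$, $|T|=k$, share a transcript with $j+1$ rounds remaining. We claim that $E\in\mathcal E_j$.

Let $j=0$, and suppose $|E\cap[n]|>\sqrt n$ for some $n\ge K^4$. Note that $\sqrt n\ge2k^2$. The last batch distinguishes all $k$-subsets of $E\cap[n]$. By (4) and Lemma 1(c),
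$$4\kappa s\log n\ge K\log n\ge\frac{c_0k^2\log n}{2\log(2k)}\ge\frac{c_0s^2\log n}{16\log s}.$$
This contradicts the assumption on $\kappa$.

Let $j\ge1$, and suppose $|E\cap[u]|\ge s$. One of the supports lies in $[u]$, so the next batch has at most $K\log u$ pools. Partition $E$ by columns in this batch into at most $u^K$ classes. All $k$-subsets of one class produce the same answer. Each class is therefore in $\mathcal E_{j-1}$ by induction, which proves the claim.

The claim gives $W\in\mathcal E_{r-2}$. Since $|W\cap[u_\ell]|\ge s$, the set $W$ is a union of at most $u_\ell^K$ members of $\mathcal E_{r-3}$. Hence $\nu_\ell(W)\le u_\ell^{-2K}<2^{-t}$, contradicting $W_\ell\subseteq W$. □

### 3.5 Round requirements and sparsity

**Corollary 1 (Rounds needed for the curve).**

*(a) A deterministic $O(1)$-competitive algorithm exists with $\max\{\lceil\log s\rceil,\alpha(d)+1,4\}$ rounds.*

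*(b) Every $C$-competitive algorithm, even a randomized one, needs at least $\max\{\log s/\log(3C),\ \alpha(d)-O_C(1)\}$ rounds.*

*(c) If $d\le2^s$, then $\kappa_r=\Theta(s^{1/r})$ for $r\ge2$, and $\kappa_r^{\det}=\Theta(s^{1/r})$ for $r\ge3$.*

Appendix B derives these statements from the two theorems.

## 4 AUC-OBLIVIOUS RECOVERY IN ROUNDS

### 4.1 Three subroutines

The first subroutine is the *window test* of the source paper (its Lemmas 1 and 2). For a width $w\le s$, one batch queries the suffix beyond rank $s+w$ and each singleton in $(s-w,s+w]$. If the suffix is negative and the window contains exactly $w$ positives, the other positives must fill $[s-w]$, so $S$ is certified. This happens whenever $D(S)\le w$.

Below, ranks beyond $d$ are treated as dummy negatives.

**Lemma 6 (Bounded rank sum).** *Fix any ordering and a real $x\ge1$. There is a deterministic two-round procedure that always uses $O(sx)$ queries and returns either $S$ or failure. It returns $S$ whenever the positive ranks sum to at most $s^22^x$.*

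*Proof.* Let $n=\lceil s2^x\rceil$. Band $0$ is $[2n]$, and band $j$ is $(2^jn,2^{j+1}n]$ for $1\le j\le\lfloor\log s\rfloor$. Under the rank-sum bound, the bands contain $S$, and band $j$ has at most $k_j=\lfloor s/2^j\rfloor$ positives.

Apply Lemma 1(a) to each band with parameter $k_j$. This takes $\sum_jO(s2^{-j}(x+j))=O(sx)$ pools. Under the rank-sum bound, fewer than $2\sum_jk_j\le4s$ items of the bands survive. If at least $4s$ survive, report failure. Otherwise test them individually, and return a support only if $s$ positives are found. □

Call a set of items *occupied* if it meets $S$.

**Lemma 7 (Last occupied zone).** *Given $N$ disjoint, ordered zones of items, one random batch of $O(G_s(N))$ queries returns either an occupied zone or failure. If some zone is occupied, it returns the last occupied zone with probability at least $5/6$.*

*Proof.* If $N\le s$, query each zone. Otherwise treat the zones as items and apply Lemma 1(a) with $k=s$. Fewer than $2s$ zones survive that design.

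In the same round, ask $16s$ further pools, each containing each zone independently with probability $1/(4s)$. A positive pool containing exactly one survivor proves that survivor occupied. This is the definite-defectives rule of Aldridge et al. (2014). Return the last zone so certified. Each pool certifies the last occupied zone with probability at least $1/(8s)$, so that zone is missed with probability at most $e^{-2}<1/6$. □

### 4.2 Attaining the tradeoff

The source algorithm alternates single queries between the two directions of the ranking. In rounds, the wrong direction could request a very large batch. We avoid this by *folding* the ranking into the order $1,d,2,d-1,\dots$. Item $i$ has folded rank at most $2\min\{i,d+1-i\}$. If $\rho$ is the largest folded rank of a positive and $R$ is the sum of the positives' folded ranks, then
$$\rho\le2(\Delta+s),\qquad R\le2(\Delta+s^2).\tag{6}$$

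*Proof of the upper bound in Theorem 1.* Two suffix queries in the folded order decide which of the three cases below holds. Round one asks these two queries together with the first batches of the near and far procedures. As shown below, this costs $O(s^{1/r}+G_s(\lambda_r(d)))$. From round two onward, only the applicable procedure continues.

**Near case: $\rho\le4s$.** Let $\beta=\lceil s^{1/r}\rceil\ge2$. In round $j$, if $\beta^j<s$, run the window test of width $\beta^j$ in both directions, and stop if either certifies $S$. If $\beta^j\ge s$, test the first $4s$ folded ranks individually and stop.

This ends in some round $j\le r$, at total cost $O(\beta^j)$. If $j\ge2$, the previous tests failed, so $b(S)\ge\min\{\Delta,s\}>\beta^{j-1}$. The cost is therefore $O(\beta b(S))$.

**Middle case: $4s<\rho\le s^4$.** By (6), $\Delta>s$. Thus $x_*=1+\log(1+\Delta/s^2)$ satisfies $sx_*\le b(S)$ and $R\le s^22^{x_*}$. Also $R\le s^5$. Let $r_0=3+2\lceil\log(3\log s)\rceil$.

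If $r\ge r_0$, run Lemma 6 in the folded order with $x=1,2,4,\dots$ until it succeeds. It succeeds once $x\ge\min\{x_*,3\log s\}$. This happens by round $r_0$ and costs $O(b(S))$.

If $r<r_0$, then $\log s=O(s^{1/r})$. In round two, apply Lemma 1(b) with $k=s$ to the first $s^4$ folded ranks. This costs $O(s\log s)=O(s^{1/r}b(S))$.

**Far case: $\rho>s^4$.** Put $X=\lceil\log\rho\rceil\ge5$. By (6), $\Delta\ge\rho/4$, and hence $\Delta/s^2\ge\sqrt\rho/4$. It follows that
$$b(S)=\Omega(sX).\tag{7}$$
Choose integers $z_0<\dots<z_N$ with $z_0\le2$ and $z_N\ge\log d$, as specified below. Zone $i$ consists of the folded ranks in $(2^{z_i},2^{z_{i+1}}]$. Round one applies Lemma 7 to these zones. If it reports failure, the far procedure aborts. If it returns zone $i$, then $z_i<X$ with certainty. With probability at least $5/6$, it returns the zone for which also $X\le z_{i+1}$.

*Suppose $r\ge3$.* Take $N=\lambda_r(d)$ and $z_i=A_r(i+1)$, so that $z_{i+1}=A_{r-1}(z_i)$. Start from the state $(a,j)=(z_i,r-1)$. While $j\ge2$, use one round of suffix queries to compare $X$ with $2a$ and with $A_j(1),\dots,A_j(a)$. Then proceed as follows.

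1. If $X>A_j(a)$, abort.
2. If $X\le2a$, set $j=1$.
3. Otherwise $A_j(m)<X\le A_j(m+1)$ for some $1\le m<a$. Move to the state $(\max\{2a,A_j(m)\},\,j-1)$.

The inequality $a<X$ always holds. If $X\le A_j(a)$ holds initially, it is preserved by (3). Each round costs at most $2a$ queries, and $a$ at least doubles between rounds. The loop therefore uses at most $4X$ queries and at most $r-2$ rounds.

Finish by applying Lemma 1(b) with $k=s$ to the first $2^{2a}$ folded ranks. By (7), the cost after round one is $O(sX)=O(b(S))$ for every seed.

*Suppose $r=2$.* Write $\lambda=\lambda_2(d)\ge2$ and take
$$g=\lceil1+G_s(\lambda)\rceil,\qquad z_i=g^i,\qquad N=\lceil\lambda\log\lambda/\log g\rceil.$$
If $\lambda\le s$, then $g\ge\lambda$ and $N\le\lambda$. If $\lambda>s$, then $g\ge s$ and $\log\lambda/\log g\le1+\log(\lambda/s)\le2\lambda/s$, so $N/s\le3(\lambda/s)^2$. In both cases $G_s(N)\le3G_s(\lambda)$, as round one requires. Round two applies Lemma 1(b) to the first $2^{gz_i}$ folded ranks, at cost $O(sgX)=O(g\,b(S))$.

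Errors arise only from Lemma 7 and from one use of Lemma 1(b). Their total probability is at most $1/3$. □

*Proof of the upper bound in Theorem 2.* In the far case, use the zones and the loop designed for $r-1$ rounds. When $r-1=2$, take $g=N=\lambda_2(d)$ instead. Replace Lemma 7 by one query per zone, at cost $\lambda_{r-1}(d)$.

In both the middle and far cases, replace Lemma 1(b) by Lemma 1(a), followed by individual tests of the survivors. This takes one more round and no larger query order. The middle case has that round available because $r\ge3$. All other steps are already deterministic. □

## 5 WHAT KNOWING THE AUC BUYS, AND WHAT IT DOES NOT

Let $M_r$ be the minimax budget on $\mathcal C_D$ of an $r$-round algorithm that is told $D$ and succeeds with probability at least $2/3$. Let $M_r^{\det}$ be the deterministic budget.

**Theorem 3 (Known AUC).** *For $s\ge2$, $d\ge2s$, and every feasible $D$ with $\Delta\ge2$:*

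*(a) $M_2^{\det}=\Theta(F_s(\Delta))$.*

*(b) $M_1=\Theta\big(\min\{\Delta,s\}+\min\{d,\sqrt{\Delta\log\Delta},\,s\log\Delta\}\big)$.*

*(c) If $\Delta\le s^3$, then $M_1^{\det}=\Theta\big(\min\{\Delta,s\}+\min\{d,\Delta^{2/3}\}\big)$.*

The two new rates come from one balance. At most $\Delta/n$ positives lie beyond rank $s+n$. Testing up to that rank individually costs $s+n$. Pooling the rest costs about $(\Delta/n)\log\Delta$ with bounded error, and about $(\Delta/n)^2$ with zero error. The next lemma supplies matching hard families at every prescribed displacement.

**Lemma 8 (Exact-sum embedding).** *Let $1\le k\le n$, $4k\le s$, $4n\le h$, and $2kn\le D\le sh/2$. There are a set $P$ and $n$ disjoint pairs of items outside $P$ such that the union of $P$ with any $k$ of the pairs belongs to $\mathcal C_D$.*

*Proof.* Begin the ranking with $s-2k$ fixed positives and $z$ fixed negatives. They can be arranged to have any number $m\in[0,(s-2k)z]$ of misordered pairs. Follow them by $2n$ ranks, paired by reflection about their midpoint, and then by negatives. This fits in $[d]$ when $z\le z_*=h-2(n-k)$.

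Every choice of $k$ positive pairs has displacement $m+2kz+2k(n-k)$. For fixed $z$, the quantity $m+2kz$ takes every integer value in $[2kz,sz]$. Since $4k\le s$, these intervals cover $[2k,sz_*]$ as $z$ ranges from $1$ to $z_*$. Finally, $z_*\ge h/2$ and $2k\le D-2k(n-k)\le sh/2$. □

On this subfamily, pools meeting $P$ are uninformative, and all other pools act as OR queries on the pairs. Recovery on $\mathcal C_D$ is thus at least as hard as finding $k$ positives among $n$ unranked items. Appendix C completes the proof of Theorem 3.

**Conclusion.** With unlimited adaptivity, knowing the AUC saves only a constant factor. With $r\ge2$ rounds and bounded error, the saving is the factor in (2). We have not determined the deterministic factor for $r=2$ or for $\lambda_{r-1}(d)>s/\log s$, nor the zero-error one-round budget for $\Delta>s^3$. Our lower bounds concern budgets that hold for every seed, and we make no claim about expected query counts.

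## A PROOF OF THE POOLING LEMMA

**Parts (a) and (b).** Include each item in each pool independently with probability $1/(2k)$. A pool misses a given set $P$ of at most $k$ items with probability at least $1/2$. It misses $P$ and meets a given disjoint $k$-set $W$ with probability at least $(1-e^{-1/2})/2>1/6$.

There are at most $(en/k)^{2k}$ pairs $(P,W)$. By a union bound, some batch of $O(k\log(2n/k))$ pools has such a pool for every pair. Fewer than $k$ negatives then survive, which proves (a).

For (b), each pool eliminates a given negative with probability at least $1/(4k)$. After $\lceil4k\ln(6n)\rceil$ pools, some negative survives with probability at most $1/6$.

**Part (c).** A family of sets is *$j$-cover-free* if no member is contained in the union of $j$ others. Füredi (1996) proves that such a family of $m$ subsets of $[t]$ satisfies
$$m\le j+\binom{t}{\big\lceil(t-j)/\binom{j+1}{2}\big\rceil}.$$
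For $j\ge2$ and $m\ge j^2$, this gives $t=\Omega(j^2\log m/\log j)$. Indeed, if the lower index is one, then $t\ge m/2$. If it is larger, it is at most $4t/j^2$, and $\log(m/2)\le(4t/j^2)\log(ej^2/4)$.

For $k\le4$, part (c) follows from $\binom nk\ge n$. For $k\ge5$, put $j=\lfloor(k-1)/2\rfloor$. If the column of some item $a$ is covered by the columns of a set $B$ of $j$ other items, delete $B\cup\{a\}$. Suppose that, among the remaining items, some $a'$ is likewise covered by $B'$. Extend $B\cup B'$ to a $(k-1)$-set $P$ avoiding $a$ and $a'$. Then $P\cup\{a\}$ and $P\cup\{a'\}$ have identical answers, a contradiction. Hence at least $n-j-1\ge n/2\ge j^2$ columns form a $j$-cover-free family. □

## B ESTIMATES FOR THE HIERARCHY

### B.1 Two comparisons

First,
$$A_p(n)\ge n^{p+2}\qquad(p\ge3,\ n\ge4).\tag{8}$$
For $p=3$, use $A_3(4)=2^{16}$ and $A_3(n+1)=2^{A_3(n)}$. Together with $A_3(3)=16$, this case also gives $A_3(n-1)\ge n^2$ for $n\ge4$. Then (3) gives $A_{p+1}(n)\ge A_p(n^2)$, and (8) follows by induction.

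Second,
$$f_j(u)\le A_{j+1}^{(5)}(u)\qquad(j\ge1,\ u\ge K).\tag{9}$$
Put $n=u^{4K}$. Since $u\ge K\ge6$, we have $n\le u^{4u}\le2^{2^u}$. For $j=1$, we have $f_1(u)=u^{(8K)^n}$, so $\log\log f_1(u)\le n^2\le2^n$. This proves the base case. For the induction step, (3) gives
$$f_{j+1}(u)\le A_{j+1}^{(5n)}\big(A_{j+2}(u)\big)=A_{j+2}(u+5n)\le A_{j+2}(2^n)\le A_{j+2}^{(4)}(u).$$

### B.2 Proof of Lemma 4

Write $N=N_p$, so that $d<u_{N+1}$. Lemma 2 and $r\le p+1$ give $K\le4\kappa s\le(4\kappa)^{p+2}$.

If $p\ge3$, then $K\le A_p(\lceil4\kappa\rceil)$ by (8). By (9) and (3),
$$d<A_{p-1}^{(5N+5)}(K)\le A_p(\lceil4\kappa\rceil+5N+5).$$
Thus $\lambda_p(d)\le10\kappa+5N$.

If $p=2$, then $\log d\le(8K)^{N+1}\log K\le(8\kappa)^{4(N+2)}$. Thus $\lambda_2(d)\le\lceil8\kappa\rceil+4(N+2)\le17\kappa+4N$. □

### B.3 Proof of Corollary 1

For (a), the stated number of rounds gives $s^{1/r}\le2$ and $\lambda_{r-1}(d)\le3$. Apply Theorem 2.

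For (b), the first bound is Lemma 2. For the second, put $p=\max\{r,3\}$. Since $G_s(x)\ge\log(1+x)$, Theorem 1 bounds $\lambda_p(d)$ by an integer $C'$ depending only on $C$. By (3), $A_{j+1}(n)\ge A_j(2n-2)\ge A_j(n+1)$ for $n\ge3$. Hence $A_{p+C'}(3)\ge A_p(3+C')\ge d$, and $\alpha(d)\le p+C'$.

For (c), $\lambda_2(2^s)=O(\log s)=O(s^{1/3})$. For $p\ge3$ and $n\ge4$, (3) and (8) give $A_p(n+1)\ge2^{n^{p+2}}$. Thus $\lambda_p(2^s)=O(s^{1/(p+2)})$, and $s^{1/r}$ dominates in both theorems. □

## C PROOF OF THE KNOWN-AUC THEOREM

Reverse the ranking if necessary, so that $D=\Delta$. The adaptive lower bound $\Omega(F_s(\Delta))$ applies to all three budgets. If $\Delta\le s$, every claimed expression is $\Theta(\Delta)$, and one window test attains it. Assume now that $\Delta>s$, so all three budgets are $\Omega(s)$. Every positive lies in $[s+\Delta]$. A positive beyond rank $s+n$ contributes more than $n$ to $D$, so there are at most $\Delta/n$ of them.

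**Two rounds.** The rank sum is at most $s^2+\Delta$. Apply Lemma 6 with $x=1+\log(1+\Delta/s^2)$.

**One round with bounded error.** Let $L=\log\Delta$ and $\tau=\min\{d,\sqrt{\Delta L},sL\}$. Individual testing costs $d$, and Lemma 1(b) on $[s+\Delta]$ costs $O(sL)$. Alternatively, put $n=\lceil\sqrt{\Delta L}\rceil$ and test $[s+n]$ individually. Apply Lemma 1(b) with $k=\lceil\Delta/n\rceil$ to the rest of $[s+\Delta]$. This costs $O(s+\sqrt{\Delta L})$. The best of the three designs uses $O(s+\tau)$ queries.

For the lower bound, if $\Delta>s^3$, then already $F_s(\Delta)=\Omega(sL)$. Otherwise we may assume that $s$ is large, since $\tau=O(1)$ for bounded $s$. Corollary 2.1 of Bay et al. (2022) implies the following: for sufficiently large $k$ with $k\le n/2$, recovering a uniformly random $k$-subset of $[n]$ in one round with probability $2/3$ takes $\Omega(\min\{n,k\log n\})$ queries.

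Take $n=\lfloor\tau/8\rfloor$ and $k=\lfloor n/L\rfloor$. Since $\tau\ge\sqrt s$ and $\log s\le L\le3\log s$, we have $k\to\infty$, $k\le n/2$, and $k\log n=\Omega(n)$. The three terms defining $\tau$ give $4n\le h$, $2kn\le\Delta$, and $4k\le s$, respectively. Lemma 8 now gives $M_1=\Omega(\tau)$.

**One round with zero error.** Put $k=\lceil\Delta^{1/3}\rceil$ and test $[s+k^2]$ individually. At most $k$ positives remain, among at most $k^3$ ranks. On these ranks use the design of Kautz and Singleton (1964).

Choose a prime $q$ with $2k<q\le4k$, and assign the items distinct polynomials of degree at most two over $\mathbb F_q$. For each $(x,y)\in\mathbb F_q^2$, pool the items whose polynomial maps $x$ to $y$. A negative lies in $q$ pools and shares at most two of them with each positive, so it does not survive. The total cost is $O(s+\Delta^{2/3})$. Individual testing gives the alternative bound $d$.

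For the lower bound, take $k=\lfloor\frac14\min\{\Delta^{1/3},\sqrt d\}\rfloor$. If $k=0$, the bound $\Omega(s)$ suffices. Otherwise put $n=2k^2$. Then $4n\le h$ and $2kn\le\Delta$, and the assumption $\Delta\le s^3$ gives $4k\le s$. Lemma 8 and Lemma 1(c) give
$$M_1^{\det}=\Omega(k^2)=\Omega\big(\min\{d,\Delta^{2/3}\}\big).\qquad\square$$
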